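\documentclass[10pt,a4paper,abstract=on]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage{geometry,amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Xb}{\bar X}
\newcommand{\ZZ}{\mathbf{Z}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\title{Which Dynamical Low-Rank Approximation for SDEs?\\ A Sharp Threshold at the Stratonovich Projection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this article, we compare the It\^o, Gramian and Stratonovich dynamical low-rank approximations (DLRAs) of stochastic differential equations (SDEs). They differ in the weight $\theta$ given to the diffusion in the equation of the deterministic basis. The first two have $\theta=0$ and $\theta=1$. For smooth bounded diffusion, we prove that the Stratonovich particle system has a mean-field limit with $\theta=1/2$, up to a drift term that vanishes for additive noise. This corrects the formal limit in the literature.

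For Lipschitz SDEs that are nearly of rank $k$, relative to the $k$-th singular value of the solution, we prove an a priori error bound for every $\theta>1/2$. For $\theta=1$ it shows that the DLRA is quasi-optimal, uniformly in time if the SDE is mean-square contractive. No other weight has the latter property. The threshold is sharp: already without drift, the ratio of the squared error to the optimal one can approach $\theta^2/(2\theta-1)$ for $\theta>1/2$, and is unbounded for $\theta\le1/2$.

For long-time statistics the ranking changes. The weight $1/2$ is the only one for which, for every reversible Ornstein--Uhlenbeck process and almost every initial Gramian, the DLRA converges in law to a best rank-$k$ approximation of the invariant measure.
\end{abstract}

\section*{Introduction}

The \textit{Dynamical Low-Rank Approximation} (DLRA) \cite{KL,SL} replaces a high-dimensional random state by a product $Z_t=U_t^\top Y_t$ of $k$ deterministic and $k$ stochastic modes, which are evolved without knowledge of the true solution. For differentiable dynamics there is a canonical way to do so, namely to project the velocity onto the tangent space of the rank-$k$ manifold. For stochastic differential equations (SDEs) there are three competing ways. The \emph{It\^o DLRA} goes back to \cite{SL} and was made rigorous in \cite{KNZ}. The \emph{Gramian DLRA} was introduced by Cao and Lu \cite{CL} and rederived by Kazashi, Nobile and Zoccolan in \cite{Further}. The \emph{Stratonovich DLRA} is defined in \cite{Further} as a formal mean-field limit of a projected particle system. The authors of \cite{Further} observe that the consistency argument of \cite{KNZ} cannot separate these formulations, and they ask which one should be preferred.

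The natural benchmark is the best rank-$k$ approximation, i.e.\ the Karhunen--Lo\`eve (KL) truncation of the true solution. For differentiable dynamics, bounds in terms of this benchmark are known under a singular value gap \cite{KL,MNZ,FL}. For SDEs, the available estimates are of a different kind. They are Gr\"onwall bounds involving a low-rank residual of the coefficients \cite{CL,PartI,Riffaud}, or Wasserstein bounds with a remainder proportional to $d-k$, where $d$ is the dimension \cite{BWW}. Experiments in \cite{PartI} favour a scheme that is consistent with the Gramian equations, but we know of no theorem that ranks the three formulations.

The aim of this paper is to provide such a ranking. We place the formulations in a family indexed by a weight $\theta\ge0$, with $\theta=0$ for the It\^o DLRA and $\theta=1$ for the Gramian DLRA, and we prove the following.
\begin{enumerate}
\item \emph{Trajectories.} For nonlinear Lipschitz SDEs that are nearly of rank $k$, every $\theta>1/2$ satisfies an error bound that involves only the true solution (Theorem~\ref{thm:main}). For $\theta=1$ the error is at most a constant times the largest KL error up to the current time. The constant depends on the horizon, the Lipschitz constants and the speed at which the drift moves the KL modes. For contractive SDEs there is a version that is uniform in time (Corollary~\ref{cor:qo}).
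\item \emph{Sharpness.} For $\theta\le1/2$ no such constant exists, and the time-uniform statement fails for every $\theta\ne1$ (Theorem~\ref{thm:sharp}).
\item \emph{The Stratonovich limit.} For smooth bounded diffusion, the particle system of \cite{Further} converges at the Monte-Carlo rate on every interval where the limit keeps rank $k$. The limit has the critical weight $\theta=1/2$ and differs from the one stated in \cite{Further} (Theorem~\ref{thm:mf}).
\item \emph{Long-time statistics.} For reversible Ornstein--Uhlenbeck processes, $\theta=1/2$ finds the KL truncation of the invariant measure from almost every initial Gramian, with no gap or smallness assumption. Every other weight can converge to the wrong subspace (Theorem~\ref{thm:ou}).
\end{enumerate}

The first two points are treated in Section~\ref{sec:gram} and the last two in Section~\ref{sec:strat}. The mechanism behind the threshold is the following. When the computed subspace is tilted away from the true one, some noise is discarded, and this feeds the error. The $\theta$-term rotates the subspace back and dissipates $2\theta$ times the same quantity.

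Several ideas have antecedents. Armstrong, Brigo and Rossi Ferrucci \cite{ABF} showed that an SDE has three different projections onto a finite-dimensional submanifold, and compared them for small times. Comparing a DLRA with the differential equation of the truncated singular value decomposition is the strategy of \cite{KL,FL}. The factor $\theta^2/(2\theta-1)$ is familiar from stochastic approximation with steps $\theta/n$ \cite{Chung}. The Lyapunov function of Section~\ref{sec:ou} is, after a change of variables, the subspace-tracking criterion of Miao and Hua \cite{MH}. Convergence of low-rank flows to dominant eigenspaces is known when the subspace follows Oja's flow \cite{BLB,NT}, which in our setting is the case of isotropic noise, where $\theta$ plays no role.

\section{The DLRA-for-SDE framework and the weight $\theta$}\label{sec:frame}

Let $W$ be an $m$-dimensional Brownian motion on a stochastic basis $(\Omega,\mathcal F,\mathbb P,(\mathcal F_t))$. We approximate the solution $X$ in $\R^d$ of
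\begin{equation}\label{eq:sde}
\dd X_t=a(t,X_t)\,\dd t+b(t,X_t)\,\dd W_t,\qquad X_0\in L^2(\Omega,\mathcal F_0;\R^d).
\end{equation}
The coefficients are continuous, and Lipschitz in $x$ with constants $L_a$ and $L_b$ (in the Frobenius norm for $b$). We abbreviate $a_Z=a(t,Z)$ and $b_Z=b(t,Z)$.

We identify a square integrable random vector or matrix $Z$ with the operator $\xi\mapsto\E[Z\xi]$ from $L^2$ to $\R^d$. Then $Z_1Z_2^*=\E[Z_1Z_2^\top]$, and the $L^2$ norm $\|Z\|$ is the Hilbert--Schmidt norm, with scalar product $\langle\cdot,\cdot\rangle$. Operator and Euclidean norms are written $|\cdot|$. The Gramian is $\Sigma_Z=ZZ^*$, the $k$-th singular value is $\sigma_k(Z)$, and the pseudoinverse is $Z^\dagger=Z^*\Sigma_Z^\dagger$. For a random vector $Z$ of rank $k$, set
\[
P_Z=ZZ^\dagger,\qquad S_Z=Z^\dagger Z,\qquad \T_ZH=H-P_Z^\perp HS_Z^\perp .
\]
These are the orthogonal projectors onto the range, the corange and the tangent space at $Z$. The superscript $\perp$ denotes the complementary projector.

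\begin{Definition}[$\theta$-DLRA]
Let $\theta\ge0$. The $\theta$-DLRA of rank $k$ is $Z=U^\top Y$, where $U_t\in\R^{k\times d}$ is deterministic with orthonormal rows, $C_Y=\E[YY^\top]$ is invertible, and
\begin{equation}\label{eq:DO}
C_Y\dot U=\bigl(\E[Ya_Z^\top]+\theta\,UQ\bigr)P^\perp,\qquad \dd Y=Ua_Z\,\dd t+Ub_Z\,\dd W,
\end{equation}
with $P=P_Z=U^\top U$ and $Q=\E[b_Zb_Z^\top]$.
\end{Definition}

The equations of \cite{KNZ} are the case $\theta=0$, and the Gramian equations of \cite{CL,Further} are the case $\theta=1$. In terms of $Z$, they read
\begin{equation}\label{eq:Z}
\dd Z=\bigl(\T_Za_Z+\theta P^\perp Q\Sigma_Z^\dagger Z\bigr)\dd t+Pb_Z\,\dd W .
\end{equation}
Write $P=U^\top(UU^\top)^{-1}U$. The coefficients of \eqref{eq:DO} are then Lipschitz in $(U,Y)\in\R^{k\times d}\times L^2$ on bounded sets where $UU^\top$ and $C_Y$ are uniformly invertible. Picard iteration therefore gives a unique local solution, as in \cite{KNZ}. The identity $U\dot U^\top=0$ preserves orthonormality, and Gr\"onwall's lemma bounds $\|Y\|$. Hence the solution continues as long as $\sigma_k(Z)$ stays away from zero.

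\begin{Lemma}\label{lem:geo}
Let $Z,\Xb$ have rank $k$, and put $P=P_Z$, $\Pi=P_{\Xb}$, $R=\Xb-Z$, $r=\|R\|$ and $z=r/\sigma_k(\Xb)$. Then
\[
|P-\Pi|=|P^\perp\Pi|=|\Pi^\perp P|\le z,\qquad \|\T_Z^\perp R\|\le zr,\qquad \|\T_{\Xb}^\perp R\|\le zr .
\]
\end{Lemma}
\begin{proof}
The three operator norms equal the sine of the largest principal angle between the ranges, and $P^\perp\Pi=P^\perp R\Xb^\dagger$. Moreover, $\T_Z^\perp R=P^\perp\Pi RS_Z^\perp$ and $\T_{\Xb}^\perp R=\Pi^\perp PRS_{\Xb}^\perp$.
\end{proof}

We will need explicit equations in the case $d=2$, $k=1$, $a(t,\zeta)=A\zeta$. Put $U=(1,x)/\sqrt{1+x^2}$, $U_\perp=(-x,1)/\sqrt{1+x^2}$ and $c=\E[Y^2]$. Then \eqref{eq:DO} gives
\begin{equation}\label{eq:plane}
\dot x=(1+x^2)\,U_\perp\bigl(A+\theta Q/c\bigr)U^\top,\qquad \dot c=U(2cA+Q)U^\top .
\end{equation}

\section{The Gramian approach: quasi-optimality}\label{sec:gram}

Let $\Pi_t$ project onto the $k$ leading eigenvectors of $\Sigma_{X_t}$. The KL truncation is $\Xb=\Pi X$. We put $N=X-\Xb$ and $\bar S=S_{\Xb}$, and note that $N=\Pi^\perp N\bar S^\perp$. All hypotheses will be expressed through the following functions of time, which involve only the true solution:
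\begin{gather*}
\eps=\|N\|,\qquad \sigma=\sigma_k(X),\qquad \nu=\|\Pi^\perp b_X\|,\qquad \rho=\|\T_{\Xb}^\perp a_X\|,\\
\mu=|a_X\Xb^\dagger|+|\Xb^\dagger a_X\bar S^\perp|,\qquad s=|\Xb^\dagger b_X| .
\end{gather*}
Here $\eps$ is the best rank-$k$ error, while $\nu$ and $\rho$ measure the noise and the drift that point out of the rank-$k$ manifold. The rates $\mu$ and $s^2$ measure how fast the drift and the noise act on the modes, relative to their size. We fix a positive continuous function
\[
\Lambda_t\ge L_a+L_b^2+\mu_t+s_t^2 .
\]

\subsection{The a priori bound}

\begin{Theorem}\label{thm:main}
Let $\theta>1/2$ and $\kappa=\theta^2/(2\theta-1)$, and let $\ell\in\R$ satisfy, for all $t,x,y$,
\begin{equation}\label{eq:mono}
2(x-y)^\top\bigl(a(t,x)-a(t,y)\bigr)+\kappa\|b(t,x)-b(t,y)\|_{\mathrm F}^2\le\ell|x-y|^2 .
\end{equation}
Fix $\delta>0$ and $\eta\in(0,1/4]$. Put $g=\sqrt\kappa L_b\eps+\sqrt{\kappa-1}\,\nu$ and $f=(L_a+3\mu)\eps+\sqrt\kappa L_bg$, and let $\mathcal E$ solve
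\begin{equation}\label{eq:E}
\dot{\mathcal E}=(\ell+\delta+200\theta\eta\Lambda)\,\mathcal E+f^2/\delta+g^2+200\theta\eta\Lambda\eps^2,\qquad\mathcal E_0=0 .
\end{equation}
Assume that on $[0,T]$ one has $\sigma>0$ and
\begin{equation}\label{eq:near}
\max\bigl\{\eps,\ \nu/\sqrt\Lambda,\ \rho/\Lambda,\ \sqrt{\mathcal E}\bigr\}\le\eta\sigma .
\end{equation}
Then the $\theta$-DLRA with $Z_0=\Xb_0$ exists on $[0,T]$, and
\[
\|\Xb_t-Z_t\|^2\le\mathcal E_t,\qquad \|X_t-Z_t\|^2\le\eps_t^2+(1+2\eta)\mathcal E_t .
\]
\end{Theorem}

Since $\kappa-1=(\theta-1)^2/(2\theta-1)$, the weight $\theta=1$ is special in two ways. The discarded noise $\nu$ disappears from \eqref{eq:E}, and \eqref{eq:mono} becomes the usual mean-square monotonicity condition of the SDE itself.

\begin{Corollary}[Quasi-optimality of the Gramian DLRA]\label{cor:qo}
Let $\theta=1$, $Z_0=\Xb_0$ and $\hat\eps_t=\sup_{u\le t}\eps_u$. Choose $\eta\in(0,1/4]$ and $K$ in one of the following ways.
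\begin{enumerate}[label=(\roman*)]
\item The horizon $T$ is finite, $\lambda>0$ bounds $L_a+L_b^2+\mu_t$ on $[0,T]$, $\ 200\eta\int_0^T\Lambda\,\dd t\le1$, and $K=(1+10\lambda T)e^{1+3\lambda T}$.
\item The horizon is arbitrary, \eqref{eq:mono} holds with $\kappa=1$ and $\ell=-\gamma<0$, $\Lambda$ is constant, $\eta=\gamma/(800\Lambda)$, and $K=80\Lambda^2/\gamma^2$.
\end{enumerate}
If $\sigma>0$ and $\max\{\sqrt K\hat\eps,\nu/\sqrt\Lambda,\rho/\Lambda\}\le\eta\sigma$ on $[0,T]$, then $Z$ exists on $[0,T]$ and
\[
\|X_t-Z_t\|^2\le2K\hat\eps_t^{\,2}.
\]
\end{Corollary}
\begin{proof}
Here $g=L_b\eps$ and $f=(L_a+L_b^2+3\mu)\eps$. In case (i), take $\ell=2\lambda$ and $\delta=\lambda$. The source in \eqref{eq:E} is at most $(10\lambda+200\eta\Lambda)\eps^2$.

In case (ii), take $\delta=\gamma/4$. The rate in \eqref{eq:E} is $-\gamma/2$, and the source is at most $(36\Lambda^2/\gamma+\Lambda+\gamma/4)\eps^2$. Also $\gamma\le2L_a\le2\Lambda$.

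In both cases $\mathcal E\le K\hat\eps^2$ and $K\ge2$, so Theorem~\ref{thm:main} gives the claim.
\end{proof}

\begin{Remark}[On the hypotheses]
If $X$ has rank exactly $k$, then $\eps=\nu=\rho=0$ by Lemma~\ref{lem:KL} below, so \eqref{eq:near} asks for relative closeness to that situation. For a linear drift $Ax$ one has $\rho\le|A|\eps$ and $\mu\le2|A|$, so $K$ in (i) does not depend on $\sigma$. For general drifts $\mu\le2\|a_X\|/\sigma$, which is the type of rate that appears for ODEs in \cite{KL}. The noise rate enters (i) only logarithmically. Indeed, the product $\Delta$ of the $k$ leading eigenvalues of $\Sigma_X$ satisfies
\[
\tfrac{\dd}{\dd t}\log\Delta=2\Tr(a_X\Xb^\dagger)+\|\Xb^\dagger b_X\|^2\ge s^2-2k\mu .
\]
Some closeness assumption is necessary. If $k=1$, $a=0$, $b=e_2$ and $X_0$ is parallel to $e_1$, then $U$ is constant for every $\theta$, and $\|X_t-Z_t\|^2=t$ although $\eps_t\le\|X_0\|$.
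\end{Remark}

\subsection{The equation for the Karhunen--Lo\`eve truncation}

We first show that $\Xb$ nearly solves \eqref{eq:Z} with $\theta=1$. Throughout, $v=\Pi^\perp b_X$, so that $\|v\|=\nu$.

\begin{Lemma}\label{lem:KL}
If $\sigma>0$ and $\max\{\eps,\nu/\sqrt\Lambda\}\le\eta\sigma$ with $\eta\le1/4$, then
\[
\dd\Xb=\bigl(\T_{\Xb}a_X+vb_X^*\Xb^{\dagger*}+e\bigr)\dd t+\Pi b_X\,\dd W,\qquad \|e\|\le(3\mu+2\eta\Lambda)\eps .
\]
\end{Lemma}
\begin{proof}
The Gramian is $C^1$, with $\dot\Sigma_X=a_XX^*+Xa_X^*+b_Xb_X^*$, and $\sigma_{k+1}(X)\le\eps<\sigma$. Thus $\Pi$ is $C^1$, and $\dot\Pi=\Gamma+\Gamma^\top$ with $\Gamma=\Pi^\perp\dot\Pi\Pi$. Differentiating $\Pi^\perp\Sigma_X\Pi=0$ gives
\[
\Gamma\Sigma_{\Xb}=\Pi^\perp a_X\Xb^*+Na_X^*\Pi+vb_X^*\Pi+NN^*\Gamma .
\]
We multiply on the right by $\Xb^{\dagger*}=\Sigma_{\Xb}^\dagger\Xb$ and use $N=N\bar S^\perp$:
\begin{equation}\label{eq:Gamma}
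\Gamma\Xb=\Pi^\perp a_X\bar S+vb_X^*\Xb^{\dagger*}+e_0,\qquad e_0=N(\Xb^\dagger a_X\bar S^\perp)^*+NN^*\Gamma\Xb^{\dagger*}.
\end{equation}
Since $\dd\Xb=\Pi\,\dd X+(\Gamma\Xb+\Gamma^\top N)\dd t$, the stated equation holds with $e=e_0+\Gamma^\top N$.

Now $\|e_0\|\le\eps(|\Xb^\dagger a_X\bar S^\perp|+\eta|\Gamma|)$. Multiplying \eqref{eq:Gamma} by $\Xb^\dagger$ yields
\[
|\Gamma|\le\mu+\nu s/\sigma+\eta^2|\Gamma|\le\mu+\eta\Lambda+\eta^2|\Gamma| .
\]
Therefore $\|e\|\le\eps\bigl(\mu+(1+\eta)|\Gamma|\bigr)\le\eps\bigl(\mu+\frac43(\mu+\eta\Lambda)\bigr)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Let $R=\Xb-Z$, $r=\|R\|$ and $z=r/\sigma$. We work on an initial interval on which $Z$ exists and $z\le2\eta$. There $\sigma_k(Z)\ge\sigma/2$, and hence $|RZ^\dagger|\le2z$. Put $h=b_X-b_Z$ and $w=\sqrt\Lambda\,(r+\eps)$. By \eqref{eq:near} and Lemma~\ref{lem:geo},
\begin{equation}\label{eq:small}
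\|h\|\le w,\qquad rs\le w,\qquad \|Pv\|\le z\nu\le\eta w,\qquad z\rho\le\eta\Lambda r .
\end{equation}
It\^o's formula, \eqref{eq:Z} and Lemma~\ref{lem:KL} give $\frac{\dd}{\dd t}r^2=2\langle R,e\rangle+I_a+I_b$, where
\begin{align*}
I_a&=2\langle R,\T_{\Xb}a_X-\T_Za_Z\rangle,\\
I_b&=2\langle R\Xb^\dagger b_X,v\rangle-2\theta\langle P^\perp RZ^\dagger b_Z,P^\perp b_Z\rangle+\|\Pi b_X-Pb_Z\|^2 .
\end{align*}
By Lemma~\ref{lem:KL}, $2\langle R,e\rangle\le6\mu\eps r+\eta w^2$.

\paragraph{The drift.} We decompose
\[
a_X=(a_X\Xb^\dagger)\Xb+\Xb(\Xb^\dagger a_X\bar S^\perp)+\T_{\Xb}^\perp a_X
\]
and apply $\T_Z^\perp$. Since $ZS_Z^\perp=0$ and $P^\perp Z=0$, the free factor $\Xb$ in each of the first two terms can be replaced by $R$. Thus $\|\T_Z^\perp a_Z\|\le\mu r+\rho+L_a(r+\eps)$. Lemma~\ref{lem:geo} and \eqref{eq:small} now give
\begin{align*}
I_a&=2\langle R,a_X-a_Z\rangle-2\langle\T_{\Xb}^\perp R,\T_{\Xb}^\perp a_X\rangle+2\langle\T_Z^\perp R,\T_Z^\perp a_Z\rangle\\
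&\le2\langle R,a_X-a_Z\rangle+2zr\bigl(2\rho+\Lambda(r+\eps)\bigr)\le2\langle R,a_X-a_Z\rangle+8\eta w^2 .
\end{align*}

\paragraph{The diffusion.} Let $u=R\Xb^\dagger b_X$ and $n=P^\perp u=P^\perp\Pi b_X$. This $n$ is the noise that the KL truncation keeps and the DLRA discards. We have $\|n\|\le\|u\|\le rs\le w$. The first term of $I_b$ satisfies
\[
2\langle u,v\rangle=2\langle n,v\rangle+2\langle u,Pv\rangle\le2\langle n,v\rangle+2\eta w^2 .
\]
For the second term, we insert $b_Z=\Xb\Xb^\dagger b_X+v-h$ and use $Z^\dagger\Xb=S_Z+Z^\dagger R$ and $Z^\dagger=Z^\dagger P$. This gives
\[
P^\perp RZ^\dagger b_Z-n=-(\T_Z^\perp R)\Xb^\dagger b_X+P^\perp RZ^\dagger(u+Pv-h),
\]
whose norm is at most $zrs+2z(2+\eta)w\le7zw$. Moreover, $P^\perp b_Z=n+P^\perp(v-h)$ has norm at most $2w+\nu$. Hence
\[
\langle P^\perp RZ^\dagger b_Z,P^\perp b_Z\rangle\ge\langle n,n+v-h\rangle-35\eta w^2 .
\]
For the third term, $\Pi b_X-Pb_Z=n+P(h-v)$, whose squared norm is at most $\|n\|^2+\|Ph\|^2+3\eta w^2$. Adding the three estimates,
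\begin{equation}\label{eq:key}
I_b\le\|Ph\|^2-(2\theta-1)\|n\|^2+2\langle n,\theta h+(1-\theta)v\rangle+(5+70\theta)\eta w^2 .
\end{equation}
Here we use $\theta>1/2$. Maximizing over $n=P^\perp n$, the first three terms of \eqref{eq:key} are at most
\[
\Bigl\|Ph+\sqrt\kappa P^\perp h+\tfrac{1-\theta}{\sqrt{2\theta-1}}P^\perp v\Bigr\|^2\le\bigl(\sqrt\kappa\|h\|+\sqrt{\kappa-1}\,\nu\bigr)^2\le\bigl(\sqrt\kappa\|b_{\Xb}-b_Z\|+g\bigr)^2 .
\]

\paragraph{Conclusion of the proof.} We have $\langle R,a_X-a_Z\rangle\le\langle R,a_{\Xb}-a_Z\rangle+L_a\eps r$. Applying \eqref{eq:mono} to the pair $(\Xb,Z)$, we obtain
\[
\tfrac{\dd}{\dd t}r^2\le\ell r^2+2rf+g^2+(14+70\theta)\eta w^2 .
\]
Next, $2rf\le\delta r^2+f^2/\delta$ and $(14+70\theta)w^2\le200\theta\Lambda(r^2+\eps^2)$. Comparison with \eqref{eq:E} gives $r^2\le\mathcal E\le\eta^2\sigma^2$. So $z$ never reaches $2\eta$, $\sigma_k(Z)$ stays away from zero, and the interval extends to $[0,T]$. Finally, $N=\T_{\Xb}^\perp N$, so Lemma~\ref{lem:geo} gives
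\[
\|X-Z\|^2=\eps^2+r^2+2\langle N,\T_{\Xb}^\perp R\rangle\le\eps^2+(1+2\eta)r^2 .\tag*{$\square$}
\]

\subsection{Sharpness}

\begin{Theorem}\label{thm:sharp}
Let $\theta\ge0$ with $\theta\ne1$, and let $d=2$, $k=1$. In both statements, $Z$ is the $\theta$-DLRA with $Z_0=X_0$ of rank one.
\begin{enumerate}[label=(\alph*)]
\item For every $\tau\in(0,1)$ there are SDEs indexed by $\alpha$, with zero drift, additive noise, $T=1-\tau$ and $\hat\eps_T=\eps_T$, such that
\[
\lim_{\alpha\to0}\frac{\|X_T-Z_T\|^2}{\eps_T^2}=\kappa_\theta(\tau):=
\begin{cases}\dfrac{\theta^2-(1-\theta)^2\tau^{2\theta-1}}{2\theta-1},&\theta\ne1/2,\\[2mm]1+\frac14\log(1/\tau),&\theta=1/2.\end{cases}
\]
\item There are an autonomous affine SDE, which satisfies \eqref{eq:mono} with $\kappa=1$ and $\ell<0$, and initial data indexed by $\alpha$, such that $\sup_{t\ge0}\eps_t=O(|\alpha|)$ while $\liminf_{\alpha\to0}\sup_t\|X_t-Z_t\|>0$. The last supremum is over the interval of existence of $Z$.
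\end{enumerate}
For small $\alpha\neq0$, the SDEs in (a) satisfy the hypotheses of Corollary~\ref{cor:qo}(i) with $\lambda=1$, and those in (b) satisfy the hypotheses of Corollary~\ref{cor:qo}(ii) on $[0,\infty)$.
\end{Theorem}

As $\tau\to0$, the ratio $\kappa_\theta(\tau)$ tends to $\kappa$ if $\theta>1/2$ and to infinity otherwise. For the It\^o DLRA it equals $1/\tau$. Hence Corollary~\ref{cor:qo}(i) is false for every $\theta\le1/2$, and Corollary~\ref{cor:qo}(ii) holds only for $\theta=1$, however the constants are chosen.

\begin{proof}
(a) Let $\psi(u)=\tau^{\theta-1}$ for $u<\tau$ and $\psi(u)=\theta u^{\theta-1}$ for $u\in[\tau,1]$. Then $\int_0^1\psi=1$ and $\int_0^1\psi^2=\kappa_\theta(\tau)>1$. Let $\beta$ be a Brownian motion on $[0,1]$, and take
\[
W_t=\beta_{\tau+t}-\beta_\tau,\qquad X_0=\beta_\tau(1,\alpha\tau^{\theta-1})^\top,\qquad b(t)=(1,\alpha\psi(\tau+t))^\top .
\]
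Then $X_T=(\beta_1,\alpha\int_0^1\psi\,\dd\beta)^\top$, so $\eps_T^2=\alpha^2(\kappa_\theta(\tau)-1)+O(\alpha^4)$. Since $\Sigma_{X_t}$ increases, so does $\eps_t$.

In the variable $u=\tau+t$, equations \eqref{eq:plane} read
\[
\dot x=\theta(1+\alpha\psi x)(\alpha\psi-x)/c,\qquad \dot c=(1+\alpha\psi x)^2/(1+x^2).
\]
By smooth dependence on $\alpha$, we have $c=u+O(\alpha^2)$ and $x=\alpha y+O(\alpha^2)$, where $\dot y=\theta(\psi-y)/u$ and $y(\tau)=\tau^{\theta-1}$. Thus $\frac{\dd}{\dd u}(u^\theta y)=\psi^2$, which gives $y(1)=\kappa_\theta(\tau)$. Also $Y_T=\beta_1+O(\alpha^2)$ in $L^2$. Consequently,
\[
\|X_T-Z_T\|^2=\alpha^2\int_0^1\bigl(\psi-\kappa_\theta(\tau)\bigr)^2\dd u+O(|\alpha|^3)=\alpha^2\kappa_\theta(\tau)\bigl(\kappa_\theta(\tau)-1\bigr)+O(|\alpha|^3).
\]

(b) Let $B=\diag(1,\theta)$ and $A=-\frac12(B^2+\gamma I)$, where $\gamma>0$ satisfies $\theta\gamma<(1-\theta)^2/2$. Consider
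\[
\dd X=AX\,\dd t+BX\,\dd W^1+e_1\,\dd W^2,\qquad X_0=\gamma^{-1/2}\xi\,(1,\alpha)^\top,\qquad \xi\sim\mathcal N(0,1).
\]
Condition \eqref{eq:mono} holds with $\kappa=1$ and $\ell=-\gamma$. The diagonal entries of $\Sigma_{X_t}$ are $1/\gamma$ and $\alpha^2e^{-\gamma t}/\gamma$. Therefore $\eps_t^2\le\alpha^2/\gamma$, and $\Sigma_{X_t}=\diag(1/\gamma,0)+O(|\alpha|)$ uniformly in $t$.

For the DLRA, $Q=cBU^\top UB+e_1e_1^\top$, and \eqref{eq:plane} gives
\[
\dot x=x\Bigl(\frac{1-\theta^2}2+\theta(\theta-1)\frac{1+\theta x^2}{1+x^2}-\frac\theta c\Bigr).
\]
At $(x,c)=(0,1/\gamma)$ the bracket equals $(1-\theta)^2/2-\theta\gamma>0$. It is thus bounded below by a positive constant on a small closed disc around this point, independent of $\alpha$. For small $\alpha\ne0$, the curve $(x,c)$ starts in the disc with $x=\alpha$, so it must reach the boundary. At that time $\Sigma_Z=cU^\top U$ is at a distance from $\Sigma_X$ that is bounded below independently of $\alpha$. The claim follows from $|\Sigma_X-\Sigma_Z|\le(\|X\|+\|Z\|)\|X-Z\|$.

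In both examples, uniformly in time as $\alpha\to0$, $\sigma$ is bounded below, $\mu$ and $s$ are bounded above, and $\eps,\nu,\rho=O(|\alpha|)$. This verifies the hypotheses of Corollary~\ref{cor:qo}.
\end{proof}

\begin{Remark}[The constant $\kappa$ is exact]
In (a) one has $\ell=f=0$ and $\frac{\dd}{\dd t}\eps^2=\nu^2$. For $\theta>1/2$, Theorem~\ref{thm:main} with $\delta=\eta=|\alpha|^{1/2}$ then gives $\|X_T-Z_T\|^2\le(\kappa+o(1))\eps_T^2$ for every $\tau$. This matches the supremum of $\kappa_\theta(\tau)$.
\end{Remark}

\section{The Stratonovich approach: mean-field and long-time limits}\label{sec:strat}

\subsection{Convergence of the particle system}

Let $\ZZ\in\R^{d\times M}$ have columns $Z^1,\dots,Z^M$. We regard it as a random vector on $\{1,\dots,M\}$ with the uniform measure. Its norm is $\|\ZZ\|_M=M^{-1/2}\|\ZZ\|_{\mathrm F}$ and its Gramian is $\Sigma=\ZZ\ZZ^\top/M$. With the matrix pseudoinverse $\ZZ^+=\ZZ^\top\Sigma^\dagger/M$, the projectors are $P=\ZZ\ZZ^+$ and $S=\ZZ^+\ZZ$. The particle system of \cite{Further} is the following SDE on the manifold of rank-$k$ matrices:
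\begin{equation}\label{eq:particles}
\dd\ZZ=\T_{\ZZ}\bigl[\tilde a(t,Z^1),\dots,\tilde a(t,Z^M)\bigr]\dd t+\sum_{i=1}^M\sum_{q=1}^m\T_{\ZZ}\bigl[b_q(t,Z^i)e_i^\top\bigr]\circ\dd W^{i,q}.
\end{equation}
Here $b_q$ is the $q$-th column of $b$, $\ \tilde a=a-\frac12\sum_q(\partial_xb_q)b_q$, and the $W^i$ are independent Brownian motions. The initial columns are independent copies of a rank-$k$ vector $Z_0$. We will show that the limit is
\begin{equation}\label{eq:strat}
\dd Z=\Bigl(\T_Z\hat a_Z+\tfrac12P^\perp Q\Sigma_Z^\dagger Z\Bigr)\dd t+Pb_Z\,\dd W,\qquad \hat a=a-\tfrac12\sum_q(\partial_xb_q)P^\perp b_q .
\end{equation}
For additive noise this is exactly the $\frac12$-DLRA. Under the assumptions below, $\hat a$ is Lipschitz in $(x,P)$, so \eqref{eq:strat} is locally well posed as in Section~\ref{sec:frame}.

\begin{Theorem}\label{thm:mf}
Let $b$ be $C^2$, with $b$, $\partial_xb$ and $\partial_x^2b$ bounded, and let $Z_0\in L^4$. Suppose that \eqref{eq:strat} has a rank-$k$ solution $Z$ on $[0,T]$. Let the columns of $\ZZ_\infty$ be the independent copies of $Z$ driven by $(Z_0^i,W^i)$. Then there are stopping times $\tau_M\le T$, up to which \eqref{eq:particles} is well defined, and a constant $C$ independent of $M$, such that
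\[
\mathbb P(\tau_M<T)\le\frac CM,\qquad \E\sup_{t\le\tau_M}\|\ZZ(t)-\ZZ_\infty(t)\|_M^2\le\frac CM .
\]
\end{Theorem}

\begin{proof}
\emph{Step 1: the It\^o form.} We work on a set of rank-$k$ ensembles on which $\|\ZZ\|_M$ and $|\Sigma^\dagger|$ are bounded, and we measure errors in $\|\cdot\|_M$. Let $\beta=b_q(t,Z^i)$, $B=\beta e_i^\top$ and $H=\T_{\ZZ}B$. The derivatives of the projectors in the direction $H$ are
\[
\mathrm DP[H]=P^\perp B\ZZ^++(P^\perp B\ZZ^+)^\top,\qquad \mathrm DS[H]=\ZZ^+BS^\perp+(\ZZ^+BS^\perp)^\top .
\]
Since $(\mathrm D\T[H])B=\mathrm DP[H]BS^\perp+P^\perp B\,\mathrm DS[H]$, we find
\[
(\mathrm D\T[H])B=\frac1M\Bigl(2(\beta^\top\Sigma^\dagger Z^i)P^\perp\beta+|P^\perp\beta|^2\Sigma^\dagger Z^i\Bigr)e_i^\top S^\perp+\frac{1-S_{ii}}MP^\perp\beta\beta^\top\Sigma^\dagger\ZZ .
\]
We sum over $i$ and $q$. The first term gives $M^{-1}JS^\perp$, where the $i$-th column of $J$ has norm at most $C|Z^i|$. It is therefore $O(1/M)$. As $\sum_iS_{ii}=k$, the second term gives $P^\perp Q_M\Sigma^\dagger\ZZ+O(1/M)$, where $Q_M$ is the empirical average of $bb^\top$.

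The other part of the derivative of the noise field is
\[
\T_{\ZZ}\bigl[(\partial_xb_q)(He_i)\,e_i^\top\bigr],\qquad He_i=P\beta+S_{ii}P^\perp\beta .
\]
Half the sum of the terms with $P\beta$ turns $\tilde a$ into $\hat a$. The remaining terms sum to $O(M^{-1/2})$, because $\sum_iS_{ii}^2\le k$.

Finally, $H=P\beta e_i^\top+P^\perp\beta e_i^\top S$, and
\[
\sum_{i,q}\|P^\perp\beta e_i^\top S\|_M^2\le\frac CM\sum_iS_{ii}=\frac{Ck}M .
\]
We conclude that
\begin{equation}\label{eq:itoM}
\dd\ZZ=\bigl(F_M(t,\ZZ)+O(M^{-1/2})\bigr)\dd t+\bigl[Pb(t,Z^i)\,\dd W^i\bigr]_{i\le M}+\dd\mathbf m .
\end{equation}
Here $\mathbf m$ is a martingale whose quadratic variation grows at rate $O(1/M)$, and $F_M$ is the drift of \eqref{eq:strat},
\[
P\hat a_Z+P^\perp\bigl(\E[\hat a_ZZ^\top]+\tfrac12Q\bigr)\Sigma_Z^\dagger Z,
\]
with expectations replaced by empirical averages. By Lemma~\ref{lem:geo} and the identity $\Sigma^\dagger=(\Sigma+P^\perp)^{-1}-P^\perp$, both $P$ and $F_M$ are Lipschitz on the set considered, uniformly in $M$.

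\emph{Step 2: coupling.} We use the synchronous coupling argument of \cite{Sz}. Let $\sigma_*=\min_{[0,T]}\sigma_k(Z_t)>0$. Once its deterministic coefficients are given, $Z$ solves a Lipschitz SDE, so $\E\sup_t|Z_t|^4<\infty$. It\^o's formula, independence and Doob's inequality then show that the empirical Gramian $\Sigma^M$ of $\ZZ_\infty$ satisfies
\[
\E\sup_{t\le T}|\Sigma_t^M-\Sigma_{Z_t}|^2\le C/M .
\]
Let $\tau_M$ be the first time at which $|\Sigma^M-\Sigma_Z|\ge\sigma_*^2/2$ or $\|\ZZ-\ZZ_\infty\|_M\ge\sigma_*/4$, capped at $T$.

Before $\tau_M$, the ensemble $\ZZ_\infty$ has the same range as $Z_t$. Both ensembles are bounded and have $k$-th singular value at least $\sigma_*/4$. In particular, $\ZZ$ stays in a compact subset of the manifold and Step~1 applies. The true drift of $\ZZ_\infty$ differs from $F_M(t,\ZZ_\infty)$ by at most $C$ times the sampling errors of $\Sigma_Z$, $\E[\hat a_ZZ^\top]$ and $Q$. These have mean square $O(1/M)$.

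Set $\phi(t)=\E\sup_{u\le t\wedge\tau_M}\|\ZZ(u)-\ZZ_\infty(u)\|_M^2$. Subtracting the equation of $\ZZ_\infty$ from \eqref{eq:itoM} and using Doob's inequality gives $\phi(t)\le C/M+C\int_0^t\phi$. Hence $\phi(T)\le C/M$. Markov's inequality, applied to the two stopping conditions, bounds $\mathbb P(\tau_M<T)$.
\end{proof}

\begin{Remark}[Comparison with the equations in \cite{Further}]
The formal limit in \cite{Further} also contains a net factor $\frac12$ in front of $U\E[bb^\top]$, but it is not \eqref{eq:strat}. For $k=d$, the particles are exact copies of $X$, and \eqref{eq:strat} reduces to \eqref{eq:sde}. The equations of \cite{Further} reduce instead to an It\^o equation with drift $\tilde a$. Also, the martingale that moves the subspace is converted into a drift there, whereas by \eqref{eq:itoM} it vanishes in the limit.
\end{Remark}

\begin{Remark}[State-dependent noise]
The additional term in $\hat a$ does not restore the time-uniform bound. In the example of Theorem~\ref{thm:sharp}(b) with $\theta=1/2$, it adds $1/8$ to the bracket at $x=0$, and the same proof applies.
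\end{Remark}

\subsection{Selection of the dominant subspace}\label{sec:ou}

Let $D$ and $\Sigma_\infty$ be symmetric positive definite matrices, not necessarily commuting. Consider the reversible Ornstein--Uhlenbeck process
\begin{equation}\label{eq:ou}
\dd X=AX\,\dd t+\sqrt{2D}\,\dd W,\qquad A=-D\Sigma_\infty^{-1},
\end{equation}
whose invariant law is $\mathcal N(0,\Sigma_\infty)$. Among the laws supported on $k$-dimensional subspaces, the $2$-Wasserstein distance $\mathcal W_2$ to the invariant law is minimized by its KL truncations. These are the laws $\mathcal N(0,\Pi\Sigma_\infty)$, where $\Pi$ projects onto $k$ leading eigenvectors of $\Sigma_\infty$.

\begin{Theorem}\label{thm:ou}
\begin{enumerate}[label=(\alph*)]
\item For every $Z_0$ of rank $k$, the $\frac12$-DLRA of \eqref{eq:ou} exists for all times. Its law converges in $\mathcal W_2$ to $\mathcal N(0,P_\infty\Sigma_\infty)$, where $P_\infty$ is an orthogonal projector of rank $k$ that commutes with $\Sigma_\infty$. The limit is a KL truncation whenever $\Sigma_{Z_0}$ lies outside a null subset of the manifold of positive semidefinite matrices of rank $k$.
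\item For every $\theta\ne1/2$ there is a process \eqref{eq:ou} with $d=2$ such that, for a nonempty open set of initial Gramians of rank one, the range of the $\theta$-DLRA converges to the eigenvector of the smaller eigenvalue of $\Sigma_\infty$. If $\theta=0$ or $\theta>1/2$, the captured fraction of the variance can be made arbitrarily small.
\end{enumerate}
\end{Theorem}

\begin{proof}
(a) Here $Q=2D$. By \eqref{eq:Z} with $\theta=1/2$, the Gramian $\Sigma=\Sigma_Z$ satisfies
\begin{equation}\label{eq:gram}
\dot\Sigma=A\Sigma+\Sigma A^\top+2PDP+P^\perp DP+PDP^\perp=A\Sigma+\Sigma A^\top+DP+PD .
\end{equation}
On the set of full-rank matrices $V\in\R^{d\times k}$, define
\[
\Phi(V)=\tfrac12\Tr(V^\top\Sigma_\infty^{-1}V)-\tfrac12\log\det(V^\top V),
\]
and consider
\[
\dot V=-D\nabla\Phi(V)=AV+DV(V^\top V)^{-1},\qquad V_0V_0^\top=\Sigma_{Z_0}.
\]
Then $VV^\top$ solves \eqref{eq:gram}, so $\Sigma=VV^\top$ by uniqueness on the manifold of rank-$k$ Gramians.

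The function $\Phi$ is analytic, and its sublevel sets are compact subsets of the full-rank matrices. The equation for $V$ is its gradient flow in the constant metric $\Tr(H^\top D^{-1}H)$. So $V$, and hence $Z$, is global. By \L ojasiewicz's theorem \cite{Loj}, a trajectory of an analytic gradient flow that stays in a compact set has finite length and converges to a critical point. At a critical point, $\Sigma_\infty V=VV^\top V$. This means that $VV^\top=P_\infty\Sigma_\infty$, where the projector $P_\infty$ onto the range of $V$ commutes with $\Sigma_\infty$.

Suppose that $P_\infty$ is not a leading projector. Then there are eigenvectors of $\Sigma_\infty$ in its range and in its kernel, with respective eigenvalues $c<c'$. Rotating $V$ by an angle $\varphi$ in their plane changes $\Phi$ by $\frac12(c/c'-1)\sin^2\varphi$. Thus the Hessian has a negative direction, and the derivative of the time-one map of the flow has an eigenvalue larger than one. For a $C^1$ map with everywhere invertible derivative, the points whose orbits converge to such fixed points form a null set \cite[Theorem~2]{Lee}. This set is invariant under $V\mapsto VO$ for orthogonal $O$, so its image under the submersion $V\mapsto VV^\top$ is null as well.

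It remains to prove convergence in law. The curve $P_t$ has finite length and $\dot U=U\dot P$, so $U_t$ converges to some $U_\infty$. The equation $\dd Y=UAU^\top Y\,\dd t+U\sqrt{2D}\,\dd W$ is linear, and its drift matrix converges to
\[
-(U_\infty DU_\infty^\top)(U_\infty\Sigma_\infty^{-1}U_\infty^\top).
\]
This matrix has negative eigenvalues, because both factors are positive definite. Hence the contribution of $Y_0$ tends to zero in $L^2$. The remaining part of $Z_t$ is a centered Gaussian vector, and its covariance tends to $P_\infty\Sigma_\infty$.

(b) Take $A=-\diag(\lambda_1,\lambda_2)$ and $\Sigma_\infty=\diag(c_1,c_2)$, so that $Q=\diag(2\lambda_1c_1,2\lambda_2c_2)$. System \eqref{eq:plane} has the equilibrium $(x,c)=(0,c_1)$. Its Jacobian there is diagonal, with entries
\[
(2\theta-1)(\lambda_2-\lambda_1)+2\theta\lambda_2(c_2/c_1-1)\qquad\text{and}\qquad-2\lambda_1 .
\]
Choose $\lambda_1,\lambda_2>0$ with $(2\theta-1)(\lambda_2-\lambda_1)<0$, and $c_2$ slightly larger than $c_1$. The equilibrium is then asymptotically stable. If $\theta=0$, the ratio $c_2/c_1$ can be arbitrary. The same holds for $\theta>1/2$, on taking $\lambda_2/\lambda_1$ small.
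\end{proof}

\subsection{Beyond the $\theta$-family}

The weights $1$ and $1/2$ are also distinguished in a much larger class. Call a \emph{closure} any rule $G=G(\Sigma_Z,Q)\in\R^{d\times d}$ with $G=P^\perp GP$, used in \eqref{eq:Z} in place of $\theta P^\perp Q\Sigma_Z^\dagger$. It gives
\begin{equation}\label{eq:closure}
\dot\Sigma_Z=a_ZZ^*+Za_Z^*+PQP+G\Sigma_Z+\Sigma_ZG^\top .
\end{equation}

\begin{Proposition}
\begin{enumerate}[label=(\alph*)]
\item A closure creates no more variance than the SDE, i.e.\ $\dot\Sigma_Z\preceq a_ZZ^*+Za_Z^*+Q$, if and only if $G=P^\perp Q\Sigma_Z^\dagger$.
\item The KL truncations $\Pi\Sigma_\infty$ are equilibria of \eqref{eq:closure} for all processes \eqref{eq:ou} if and only if $G=\frac12P^\perp Q\Sigma_Z^\dagger$ whenever $Q\succ0$.
\end{enumerate}
\end{Proposition}
\begin{proof}
(a) The matrix $Q-PQP-G\Sigma_Z-\Sigma_ZG^\top$ has diagonal blocks $0$ and $P^\perp QP^\perp\succeq0$. It is positive semidefinite exactly when its off-diagonal block $P^\perp QP-G\Sigma_Z$ vanishes.

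(b) At $\Sigma_Z=P\Sigma_\infty$, the right-hand side of \eqref{eq:closure} is $G\Sigma_Z-\frac12P^\perp QP$ plus its transpose. Every pair $(\Sigma_Z,Q)$ with $Q\succ0$ arises in this way, by taking $D=Q/2$ and $\Sigma_\infty=\Sigma_Z+cP^\perp$ with $c>0$ small.
\end{proof}

\section*{Conclusion}

The three DLRAs for SDEs correspond to the weights $0$, $1/2$ and $1$, and the choice depends on the quantity of interest. For trajectories of nearly rank-$k$ SDEs, the Gramian DLRA is quasi-optimal, and it is the only member of the family that is so uniformly in time on contractive problems. For invariant measures of reversible linear SDEs, the corrected Stratonovich DLRA is the only member that always selects the dominant subspace from generic data. The It\^o DLRA has neither property.

The trajectory bound requires a relative gap after the $k$-th singular value, and the selection theorem is limited to reversible Ornstein--Uhlenbeck processes. We do not know how far the latter extends to nonlinear reversible diffusions.

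\end{document}
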